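\documentclass[10pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Stochastic Approximation for Non-smooth Sub-exponentially Stable Systems: Optimal Finite-Sample Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many noisy evaluations of a Lipschitz vector field are needed to reach its equilibrium with mean square error $\varepsilon$. Stability is certified by a non-smooth Lyapunov function $V$ that grows like the $a$-th power of the distance to the equilibrium and satisfies $\dot V\le-\gamma V^c$ near it. With $d=a(c-1)/2+1$, Nguyen and Maguluri showed that $O(\varepsilon^{-(3d-1)})$ samples suffice and asked for the tight rate. We prove that it is $\Theta(\varepsilon^{-(3d-2)})$. Stochastic approximation attains this rate with dimension-free constants, and in high dimension no adaptive randomized algorithm does better. The bounds also match in the noise variance, the Lipschitz constant and $\gamma$. In particular, the rate $\varepsilon^{-(2d-1)}$ known for smooth Lyapunov functions is unattainable without smoothness. We also give one planar system on which no deterministic schedule of small step sizes improves the exponent.
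\end{abstract}

\section{Introduction}
Once a feedback law has been fixed, a nonlinear discrete stochastic control system takes the form
\begin{align}\label{eq:sa}
x_{k+1}=x_k+\alpha_k\big(F(x_k)+w_k\big),
\end{align}
where $F:\R^n\to\R^n$ is the closed-loop vector field, $w_k$ is noise and $\alpha_k$ is a step size. This is the Stochastic Approximation (SA) recursion of Robbins and Monro \cite{RM}. We want to know how large $k$ must be for $\E\norm{x_k-x^*}^2\le\varepsilon$, where $x^*$ is the equilibrium of $\dot x=F(x)$.

Nguyen and Maguluri \cite{NM} address this question for systems with a Lyapunov function satisfying
\begin{align}\label{eq:drift0}
V(x)\asymp\norm{x-x^*}^a,\qquad \dot V\le-\gamma V^c,\qquad c\ge1 .
\end{align}
Their rates depend on the exponent
\[
d=\frac{a(c-1)}2+1,
\]
which they call $d_{a,c}$. Under exponential stability ($c=1$) they need $O(1/\varepsilon)$ samples, whether or not $V$ is smooth. Under sub-exponential stability ($c>1$) they need $O(\varepsilon^{-(2d-1)})$ samples if $V$ is smooth (here $a=2$ and $d=c$), and $O(\varepsilon^{-(3d-1)})$ if it is not. They regard the last bound as an artifact of their proof and leave the tight rate open. We determine that rate. The bound can be improved, but a polynomial gap to the smooth case remains for every algorithm.

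\subsection{Main contributions}
\textbf{Results}: Let $A$ be the noise variance and $C$ the Lipschitz constant of $F$.
\begin{enumerate}
\item With $\alpha_k\asymp k^{-(2d-1)/(3d-2)}$, SA needs $O\big(AC\gamma^{-3}\varepsilon^{-(3d-2)}\big)$ samples as $\varepsilon\to0$ (Theorem \ref{thm:upper} and Corollary \ref{cor:upper}). This saves a factor $1/\varepsilon$ over \cite{NM}. We assume neither bounded iterates nor convexity of $V$.
\item Every adaptive randomized algorithm needs $\Omega\big(AC\gamma^{-3}\varepsilon^{-(3d-2)}\big)$ samples, in a dimension polynomial in $1/\varepsilon$ (Theorem \ref{thm:lower}). This is our main result. It holds even when $V$ is within a factor arbitrarily close to one of $\norm{x-x^*}^a$. For $c=1$ it shows that non-smoothness raises the dependence on the decay rate from $\gamma^{-2}$ to $\gamma^{-3}$.
\item For SA, the exponent $3d-2$ is already tight on one planar system with i.i.d.\ noise, whose Lyapunov function is a power of a norm (Theorem \ref{thm:plane}).
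\end{enumerate}

\textbf{Methodology}: The upper bound uses the time-varying Moreau envelope of \cite{NM}. The change is to tie the smoothing parameter to the current decay rate of the system, whereas \cite{NM} ties it to $\sqrt{\alpha_k}$. For the lower bound we build a chain of hidden coordinates, each of which is started by a weak signal and then amplifies itself. The main difficulty is to find a Lyapunov function whose growth and gradient constants do not depend on the length of the chain. We obtain one by counting the coordinates that lie below a threshold and maximizing over the threshold with a linear penalty.

\subsection{Relevant literature}
The asymptotic theory of \eqref{eq:sa} is covered in \cite{Borkar}. Moreau envelopes entered the finite-time analysis of SA in \cite{CMSS}, for operators that contract in an arbitrary norm, and \cite{CM} surveys the subsequent work. Those systems are exponentially stable, and an upper bound cubic in the inverse decay rate is known for them. We claim no new upper bound for $c=1$. For $c>1$ and non-smooth $V$, we know of no improvement on \cite{NM}.

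The closest lower bounds come from optimization. For stochastic gradient descent under the condition $f-f^*\lesssim\norm{\nabla f}^\alpha$, an objective gap $\epsilon$ is reached after $O(\epsilon^{-(4-\alpha)/\alpha})$ samples; see \cite{FEHK} and the references there. Masiha, Kiyavash and Thiran \cite{MKT} prove a matching lower bound. For an objective that behaves like $\norm{x-x^*}^{2d}$, this rate formally translates to our exponent $3d-2$. However, their class imposes neither two-sided growth around a single point nor a corresponding gradient bound, and their error is the objective gap. Their theorem therefore does not apply to the class of \cite{NM}. Enforcing these conditions with fixed constants is the main task in our construction. Scalar root finding at a flat root is treated in \cite{YBR} by a two-point argument, which gives the smaller exponent $2d-1$.

We borrow three further ideas. An oracle that reveals the next coordinate of a chain only with small probability is due to Arjevani et al.\ \cite{ACD}. Hiding a chain at random in a large space, and making distant queries uninformative, follows \cite{WS,CDHS}. Finally, our planar example exploits the bias of order $\sqrt\alpha$ that non-smooth SA exhibits at step size $\alpha$, which was established for contractive operators in \cite{ZHCX}.

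\subsection{Paper organization}
Section \ref{sec:prelim} fixes the model, and Section \ref{sec:main} states the results. Section \ref{sec:outline} explains the arguments informally, and Section \ref{sec:concl} lists the remaining questions. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
The norm is Euclidean, $t_+=\max\{t,0\}$, and $\rho(x)=\norm{x-x^*}$. For a locally Lipschitz function $U$, we write $\partial U$ for the Clarke generalized gradient. We use the following facts from \cite[Chapter 2]{Clarke}.
\begin{itemize}
\item The set $\partial U(x)$ contains $\nabla U(x)$ when the latter exists. It is the convex hull of the limits of $\nabla U(x_i)$ along sequences $x_i\to x$ that avoid any prescribed null set. Hence, for continuous $F$, a continuous upper bound on $\norm{\nabla U}$ or $\ip{\nabla U}{F}$ that holds almost everywhere (a.e.) holds for all generalized gradients.
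\item If $u$ minimizes $U+U_1$ and $U_1$ is continuously differentiable, then $-\nabla U_1(u)\in\partial U(u)$.
\end{itemize}

\subsection{System model and general assumptions}
Let $\cF_k$ be the history up to and including $x_k$. In \eqref{eq:sa}, the initial point and the step sizes are deterministic. Below, $c\ge1$, $B\ge0$, and all other constants are positive.

\begin{assumption}[Noise]\label{as:noise}
$\E[w_k\mid\cF_k]=0$ and $\E[\norm{w_k}^2\mid\cF_k]\le A+B\norm{x_k}^2$.
\end{assumption}
\begin{assumption}[Lipschitz field]\label{as:lip}
$F$ is $C$-Lipschitz and $F(x^*)=0$.
\end{assumption}
\begin{assumption}[Growth]\label{as:growth}
$C_1\rho^a\le V\le C_2\rho^a$ on $\R^n$. On $\R^n\setminus\{x^*\}$, the function $V$ is locally Lipschitz and $\norm g\le G\rho(x)^{a-1}$ for all $g\in\partial V(x)$.
\end{assumption}
\begin{assumption}[Stability]\label{as:drift}
$\ip g{F(x)}\le-\gamma\min\{V(x)^c,V(x)\}$ for all $x\ne x^*$ and $g\in\partial V(x)$.
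\end{assumption}

These are the assumptions of \cite[Section 3.4]{NM}, with one relaxation. When $c>1$, a Lipschitz field cannot satisfy \eqref{eq:drift0} at infinity, so \cite{NM} also requires bounded iterates. We drop that requirement and ask only for linear drift where $V>1$. Appendix \ref{app:proj} shows that our upper bound also covers their projected recursion.

For lower bounds, an \emph{algorithm with $k$ queries} chooses arbitrary points $x_0,\dots,x_{k-1}$, observes $F(x_i)+w_i$ after each choice, and outputs a point $x_k$. Each choice may depend measurably on earlier observations and on internal randomness. The algorithm knows the dimension and all constants. It is not given $V$, whose minimizer is $x^*$.

\section{Main Results}\label{sec:main}
\subsection{Stochastic control of non-smooth systems: finite-time bounds}
Define
\begin{gather*}
\kappa=\Big(\frac{C_2}{C_1}\Big)^{2/a},\qquad
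\Gamma=\max\Big\{2,\frac{2G\kappa}{aC_1}\Big\},\qquad
\eta=\min\Big\{C,\ \frac{2\gamma}{a}\min\{1,C_1^{c-1}\}\Big\},\\
\sigma^2=A+2B\norm{x^*}^2,\qquad
\nu=\frac{\eta^2}{2C\Gamma^2\sigma^2},\qquad
\bar\delta=\min\Big\{1,\frac{\sigma^2}{8(C^2+2B)}\Big\}.
\end{gather*}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:noise}--\ref{as:drift} hold and run \eqref{eq:sa} with $\alpha_k=\alpha(k+K)^{-\xi}$.

\textbf{For $\xi\in(0,1]$}: Suppose that $\beta,D>0$ satisfy
\begin{align}\label{eq:cond}
(2d-1)\beta\le\xi\le1-(d-1)\beta,\qquad \frac{16}{\eta D^{d-1}}\le\alpha\le\nu D^{2d-1},
\end{align}
and that $K\ge\max\{1,(D/\bar\delta)^{1/\beta}\}$. Then for all $k\ge0$,
\[
\E\norm{x_k-x^*}^2\le2\kappa\norm{x_0-x^*}^2\Big(\frac K{k+K}\Big)^{(d+1)\beta}+\frac{64D}{(k+K)^\beta}.
\]
\textbf{For $\xi=0$}: If $\delta=(\alpha/\nu)^{1/(2d-1)}\le\bar\delta$, then for all $k\ge0$,
\[
\E\norm{x_k-x^*}^2\le2\kappa\norm{x_0-x^*}^2\big(1-\alpha\eta\delta^{d-1}/8\big)^k+32\delta .
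\]
\end{theorem}

\textbf{Discussion of step sizes}: Let $c>1$ and $\xi\in(0,1)$. For any $\alpha>0$, condition \eqref{eq:cond} holds with $D$ large and
\[
\beta=\min\Big\{\frac{\xi}{2d-1},\frac{1-\xi}{d-1}\Big\}.
\]
The exponent in \cite{NM} is $\xi/(2d)$, for $\xi\le2d/(3d-1)$. Ours is strictly larger except at that endpoint, where the two agree. Optimizing over $\xi$ gives the following bound.

\begin{corollary}\label{cor:upper}
Take $\beta=\frac1{3d-2}$, $\xi=\frac{2d-1}{3d-2}$, $D=(32C\Gamma^2\sigma^2/\eta^3)^\beta$, $\alpha=\nu D^{2d-1}$, and $K$ as in Theorem \ref{thm:upper}. Then $\E\norm{x_k-x^*}^2\le\varepsilon$ whenever
\[
k\ge\frac{32C\Gamma^2\sigma^2}{\eta^3}\Big(\frac{128}{\varepsilon}\Big)^{3d-2}+K\Big(\frac{4\kappa\norm{x_0-x^*}^2}{\varepsilon}\Big)^{\frac{3d-2}{d+1}} .
\]
\end{corollary}

\subsection{Stochastic control of non-smooth systems: a lower bound for all algorithms}
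Assumption \ref{as:growth} forces $C_2\ge C_1$ and, by integration along rays, $G\ge aC_1$. Equality in either forces $V=C_1\rho^a$. The next theorem covers all other values of these constants.

\begin{theorem}\label{thm:lower}
Fix $a>0$, $c\ge1$, $C_2>C_1>0$ and $G>aC_1$. There is $\tau>0$, depending only on these five numbers, with the following property. Let $A,C,\gamma,\varepsilon>0$ and an integer $k\ge0$ satisfy
\[
\gamma\le\frac{aC}{72},\qquad \gamma\varepsilon^{d-1}\le\tau C,\qquad k\le\tau\,\frac{AC}{\gamma^3\varepsilon^{3d-2}} .
\]
Then there are a dimension $n$ and a finite family of systems on $\R^n$, each satisfying Assumptions \ref{as:noise}--\ref{as:drift} with these constants, $B=0$ and $\norm{x^*}=3\sqrt\varepsilon$, such that every algorithm with $k$ queries has
\[
\mathbb P\big(\norm{x_k-x^*}\ge\tfrac32\sqrt\varepsilon\big)\ge\tfrac12
\]
on some member of the family. In particular, $\E\norm{x_k-x^*}^2>\varepsilon$ on that member.
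\end{theorem}

\textbf{The minimax sample complexity}: Fix constants as in the theorem, with $c>1$, and consider systems of all dimensions with $B=0$ and $\norm{x^*}\le1$. Here $\eta$ is a fixed multiple of $\gamma$. By Corollary \ref{cor:upper} and Theorem \ref{thm:lower}, for all sufficiently small $\varepsilon$ the optimal worst-case number of samples is
\[
\boxed{\ \Theta\Big(\frac{AC}{\gamma^3\,\varepsilon^{3d-2}}\Big)\ }
\]
with implied constants depending only on $a,c,C_1,C_2,G$. The same holds for $c=1$ if also $\gamma\le\tau C$. Averaging, momentum, batching and adaptive step sizes therefore cannot improve the worst-case order of plain SA.

\textbf{Connection to the original drift condition}: The lower bound does not rely on our relaxation of \eqref{eq:drift0}. The hard systems satisfy $\dot V\le-\gamma V^c$ wherever $\gamma V^{c-1}\le aC/72$. Up to a constant this region is as large as possible, since Assumptions \ref{as:lip} and \ref{as:growth} give $|\dot V|\le(GC/C_1)V$.

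\subsection{Stochastic control of a planar system: a lower bound for step size schedules}
For the recursion \eqref{eq:sa}, two dimensions suffice. Let $c>1$, $p=a(c-1)$ and $\psi(u)=u\min\{|u|,1\}^p$. Consider
\begin{align}\label{eq:plane}
F(u,y)=\big(|y|-\psi(u),\,-y\big),\qquad V(u,y)=(|u|+2|y|)^a,\qquad w_k=(0,\zeta_k),
\end{align}
where the $\zeta_k$ are independent uniform signs.

\begin{theorem}\label{thm:plane}
The system \eqref{eq:plane} satisfies Assumptions \ref{as:noise}--\ref{as:drift} with $x^*=0$. Let $x_0=(1,1)$. For every deterministic sequence $\alpha_i\in[0,1/(2+2p)]$, the iterates of \eqref{eq:sa} stay in $[0,1]\times[-1,1]$ and
\[
\E\norm{x_k}^2\ge10^{-6}\,k^{-1/(3d-2)}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\subsection{Stochastic control of smooth systems}
To complete the comparison, we record that the smooth exponent $2c-1$ of \cite{NM} is optimal. This is a standard two-point argument, as in \cite{YBR}, and we claim no novelty for it.

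\begin{prop}\label{prop:smooth}
Let $\varepsilon\le1/64$ and $k\le A\gamma^{-2}(64\varepsilon)^{-(2c-1)}$. Every algorithm with $k$ queries has mean square error above $\varepsilon$ on some scalar system satisfying Assumptions \ref{as:noise}--\ref{as:drift} with $V=\rho^2$, $C=2\gamma$ and $B=0$.
\end{prop}

\section{Proof outlines}\label{sec:outline}
This section gives intuition only and suppresses constants.

\subsection{Obtaining the finite-time bounds}
\textbf{Step 1 (Choosing the smoothing parameter)}: At squared error $\delta$, the system decays at rate $\gamma\delta^{d-1}$. A Moreau envelope with parameter $\mu$ loses $C\mu$ of this rate. We take the largest affordable value, $\mu\approx\gamma\delta^{d-1}/C$.

\textbf{Step 2 (Bounding one iterate)}: One step gains $\alpha\gamma\delta^d$ from the drift and loses $\alpha^2A/\mu$ to noise. This permits $\alpha\approx\gamma^2\delta^{2d-1}/(AC)$.

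\textbf{Step 3 (Solving the recursion)}: Halving $\delta$ takes $1/(\alpha\gamma\delta^{d-1})\approx AC\gamma^{-3}\delta^{-(3d-2)}$ steps.

\subsection{Obtaining the lower bound}
\textbf{Step 1 (Building the chain)}: We use $N$ coordinates. Each is started at unit speed by its predecessor and then grows by itself to a height $h$. We rescale so that $\norm{x^*}\approx\sqrt\varepsilon$ and the Lipschitz constant is $C$. The starting signal then has size $C\sqrt{\varepsilon/N}/h$. Noise can conceal each signal for $ANh^2/(C^2\varepsilon)$ queries, and the signals must be found in order. Stability allows $N\approx C/(\gamma\varepsilon^{d-1})$. A chain with $h\approx1$ thus gives only the smooth exponent $2d-1$, while $h=\sqrt N$ gives $3d-2$.

\textbf{Step 2 (Constructing the Lyapunov function)}: A smoothed count of the coordinates that have not yet started decreases at unit speed, but its gradient can have norm $\sqrt N$. We instead count coordinates below a threshold of order $\lambda$, subtract a multiple of $\lambda$, and maximize over $\lambda$. If about $m$ coordinates are near the threshold, the gradient has norm about $\sqrt m/\lambda$ and the drift is about $-m$. At an interior maximizer, $m\approx\lambda$. This gives both a bounded gradient and a negative drift.

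\textbf{Step 3 (Hiding the chain)}: Each chain coordinate is placed at random among many dummy coordinates, and behaves exactly like them until it is started. Queries of large norm reveal nothing, and the remaining queries can test only a few candidates at a time.

\section{Conclusion and Future works}\label{sec:concl}
The dimension-free sample complexity of the non-smooth sub-exponential case is $\Theta(\varepsilon^{-(3d-2)})$, and SA attains it. Three questions are not settled here.
\begin{itemize}
\item The dimension in Theorem \ref{thm:lower} grows with $1/\varepsilon$. In fixed dimension, our matching lower bound applies only to SA.
\item Theorem \ref{thm:lower} does not require $V$ to be convex. A better algorithm may exist under that extra assumption.
\item Our oracle draws fresh noise at each query. If one sample can be evaluated at several points and is Lipschitz in the state, variance reduction may help, as it does in \cite{FEHK}.
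\end{itemize}

\section{Appendix}
\subsection{Proof of useful lemmas}
\subsubsection{The Moreau envelope}
As in \cite{NM}, we rescale $V$ to quadratic growth and take its envelope:
\[
R=(V/C_1)^{2/a},\qquad M_\mu(x)=\min_{u\in\R^n}\Big\{R(u)+\frac{\norm{x-u}^2}{2\mu}\Big\},\qquad \mu(\delta)=\frac{\eta\delta^{d-1}}{2C\Gamma^2}.
\]
Since $R$ need not be convex, $M_\mu$ need not be differentiable. We only use a one-sided expansion.

\begin{lemma}\label{lem:env}
Let Assumptions \ref{as:lip}--\ref{as:drift} hold, $\delta\in(0,1]$ and $\mu=\mu(\delta)$. Let $u$ be a minimizer in the definition of $M_\mu(x)$, and put $g=(x-u)/\mu$. Then:
\begin{enumerate}
\item[(a)] $\rho(x)^2/2\le M_\mu(x)\le\kappa\rho(x)^2$, and $M_{\mu'}\le(\mu/\mu')M_\mu$ for $0<\mu'\le\mu$;
\item[(b)] $M_\mu(x+v)\le M_\mu(x)+\ip gv+\norm v^2/(2\mu)$ for all $v$;
\item[(c)] $\ip g{F(x)}\le-\frac14\eta\delta^{d-1}M_\mu(x)+\eta\delta^d$.
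\end{enumerate}
\end{lemma}
\begin{proof}
We have $\rho^2\le R\le\kappa\rho^2$ and $V^{c-1}=C_1^{c-1}R^{d-1}$. Also $\nabla R=\frac{2R}{aV}\nabla V$ a.e., so $\norm{\nabla R}\le\Gamma\rho$ a.e. Thus $R$ is locally Lipschitz on all of $\R^n$, and every $g'\in\partial R(u)$ satisfies
\begin{align}\label{eq:R}
\norm{g'}^2\le\Gamma^2R(u),\qquad \ip{g'}{F(u)}\le-\eta R(u)\min\{R(u),1\}^{d-1}\le-\eta\delta^{d-1}(R(u)-\delta).
\end{align}
For the last inequality, consider $R(u)\ge\delta$ and $R(u)<\delta$ separately. Note also that $\mu\le\Gamma^{-2}\le1/4$.

For (a), using $x$ as a competitor gives $M_\mu\le R$. Moreover $M_\mu(x)\ge\rho(u)^2+\norm{x-u}^2\ge\rho(x)^2/2$. The comparison with $M_{\mu'}(x)$ follows by using $u$ as a competitor. For (b), use $u$ as a competitor at $x+v$ and expand the square.

For (c), optimality gives $g\in\partial R(u)$. Hence $M_\mu(x)=R(u)+\mu\norm g^2/2\le2R(u)$, and by \eqref{eq:R},
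\[
\ip g{F(x)}\le\ip g{F(u)}+C\mu\norm g^2\le-\eta\delta^{d-1}(R(u)-\delta)+\tfrac12\eta\delta^{d-1}R(u).
\]
These two bounds give (c).
\end{proof}

\subsubsection{A self-amplifying chain}\label{app:chain}
Fix $\theta\in(0,1/4]$ and an integer $N\ge(2000/\theta)^2$, and put $h=\sqrt N$. For $y\in\R^N$, define the starting signals and the chain field by
\[
s_1=1,\qquad s_j=\min\{1,(y_{j-1}-1)_+\}\quad(j\ge2),\qquad
H_j(y)=\min\big\{h-y_j,\ (|y_j|-1)_++s_j\big\}.
\]
Each $H_j$ depends only on $y_j$ and $y_{j-1}$ and is $1$-Lipschitz in each, so $H$ is $2$-Lipschitz. Moreover,
\begin{align}\label{eq:sign}
H_j(y)\ge0\ \text{ if }y_j\le h,\qquad (h-y_j)H_j(y)\ge0\ \text{ for all }y .
\end{align}
We write $\mathbf 1$ for the all-ones vector.

\begin{lemma}\label{lem:Q}
There is a $1$-Lipschitz function $Q:\R^N\to[0,\infty)$ with $Q(h\mathbf 1)=0$ such that, for a.e.\ $y$,
\[
\ip{\nabla Q(y)}{H(y)}\le\begin{cases}-1/305&\text{if }\min_jy_j<2,\\ 0&\text{otherwise.}\end{cases}
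\]
\end{lemma}
\begin{proof}
Let $\omega(t)=(\min\{1,t-2,8-t\})_+$. This continuous function takes values in $[0,1]$, vanishes outside $(2,8)$, and equals $1$ on $[3,7]$. Put $\phi(t)=\int_t^\infty\omega$ and $v_j=y_j+5s_j$. Define
\begin{gather*}
\Psi_\lambda(y)=\sum_{j=1}^N\phi(v_j/\lambda)-8(\lambda-1),\qquad \Psi(y)=\max_{1\le\lambda\le h/10}\Psi_\lambda(y),\\
Z(y)=\Big(\sum_{j=1}^N(-1-y_j)_+^2\Big)^{1/2},\qquad Q=\frac{\Psi+Z}{61}.
\end{gather*}
We have $\Psi\ge\Psi_1\ge0$. At $y=h\mathbf 1$, every $v_j/\lambda$ is at least $10$, so $\Psi(h\mathbf 1)=0$ and $Q(h\mathbf 1)=0$. The function $\Psi$ is Lipschitz, being a maximum of uniformly Lipschitz functions.

Fix a point $y$ at which $\Psi$ and $Z$ are differentiable and no coordinate equals $1$ or $2$. Almost every point qualifies. Let $\lambda$ attain the maximum at $y$, and put $\omega_j=\omega(v_j/\lambda)$ and $m=\sum_j\omega_j$. Since $\Psi-\Psi_\lambda$ is minimized at $y$,
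\begin{align}\label{eq:gradPsi}
\nabla\Psi(y)=-\frac1\lambda\sum_j\omega_j\nabla v_j(y).
\end{align}

\emph{Optimality of the threshold.} Since $v_j/\lambda\in(2,8)$ whenever $\omega_j>0$,
\[
\frac{\partial\Psi_\lambda}{\partial\lambda}=\frac1\lambda\sum_j\omega_j\frac{v_j}\lambda-8\ \in\ \Big[\frac{2m}\lambda-8,\ \frac{8m}\lambda-8\Big].
\]
If $\lambda>1$, this derivative is nonnegative, so $m\ge\lambda$. If $\lambda<h/10$, it is nonpositive, so $m\le4\lambda$. If $\lambda=h/10$, then $m\le N=100\lambda^2$. Therefore
\begin{align}\label{eq:m}
m\le100\lambda^2\ \text{ in all cases},\qquad m\ge1\ \text{ if }\lambda>1 .
\end{align}

\emph{The gradient.} The Jacobian of $y\mapsto v$ has operator norm at most $6$, and $\sum_j\omega_j^2\le m$. By \eqref{eq:gradPsi} and \eqref{eq:m}, $\norm{\nabla\Psi}\le6\sqrt m/\lambda\le60$. Since $Z$ is $1$-Lipschitz, so is $Q$.

\emph{The drift.} The signal $s_j$ has a nonzero derivative only when $y_{j-1}\in(1,2)$. There the derivative is positive and $H_{j-1}\ge0$. Hence $\ip{\nabla v_j}H\ge H_j$. If $\omega_j>0$, then $2\lambda<v_j<8\lambda$, and so
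\[
h-y_j\ge h-v_j\ge2\lambda,\qquad (|y_j|-1)_++s_j\ge\frac{v_j-1}5\ge\frac\lambda5 .
\]
Thus $H_j\ge\lambda/5$ for such $j$, and \eqref{eq:gradPsi} gives $\ip{\nabla\Psi}H\le-m/5$.

If $y_j<-1$, then $H_j\ge-1-y_j$. This gives $\ip{\nabla Z}H\le-Z$ when $Z>0$. When $Z=0$, the point $y$ minimizes $Z$, so $\nabla Z=0$. Altogether,
\[
61\ip{\nabla Q}H\le-m/5-Z\le0 .
\]
Finally, suppose that some coordinate is below $2$, and let $j$ be the first such index. Then $s_j=1$. If $y_j\le-2$, then $Z\ge1$. Otherwise $v_j\in(3,7)$. In that case $m\ge\omega_j=1$ if $\lambda=1$, and $m\ge1$ by \eqref{eq:m} if $\lambda>1$. In every case $m/5+Z\ge1/5$.
\end{proof}

\subsubsection{The embedded system}
Let $L$ be a positive integer and $n=NL$. Index the entries of $x\in\R^n$ as $x(j,i)$, with $1\le j\le N$ and $1\le i\le L$. For a hidden parameter $\iota\in\{1,\dots,L\}^N$, put $y_j=x(j,\iota_j)$ and write $x=(y,x_\perp)$, where $x_\perp$ collects the other entries. The equilibrium will be $x^*=(h\mathbf 1,0)$, so $\norm{x^*}=N$.

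Let $\Lambda(t)=\sign(t)\min\{|t|,(2-|t|)_+\}$, applied entrywise to vectors. It is $1$-Lipschitz and bounded by $1$ in absolute value. It equals $t$ on $[-1,1]$ and vanishes for $|t|\ge2$. Let $\chi(x)=\min\{1,(3-\norm x/N)_+\}$, and define
\[
P(x)=\Big(H(y)-\frac{\Lambda(y)}N,\ -\frac{x_\perp}N\Big),\qquad
f(x)=\chi(x)P(x)-(1-\chi(x))x,\qquad W(x)=\rho(x)+\theta Q(y).
\]

\begin{lemma}\label{lem:W}
The field $f$ is $18$-Lipschitz and $f(x^*)=0$. The function $W$ is $(1+\theta)$-Lipschitz and satisfies $\rho\le W\le(1+\theta)\rho$. Almost everywhere,
\[
\ip{\nabla W}f\le-\frac{\theta}{2000N}W\quad\text{on }\{\norm x\le3N\},\qquad
\ip{\nabla W}f\le-\frac14W\quad\text{on }\{\norm x>3N\}.
\]
\end{lemma}
\begin{proof}
The field $P$ is $3$-Lipschitz, $P(x^*)=0$ and $\chi(x^*)=1$. On $\{\norm x\le3N\}$ we have $\rho\le4N$, so $\norm{P(x)+x}\le15N$. The Jacobian of $f$ is a.e.\ equal to $\chi\,\mathrm DP-(1-\chi)I+(P+x)\nabla\chi^\top$, whose norm is at most $3+15$. The Lipschitz and growth bounds on $W$ follow from Lemma \ref{lem:Q}. In particular, $W\le5N$ on $\{\norm x\le3N\}$.

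\emph{The drift of $P$ when $\min_jy_j\ge2$.} Here $\Lambda(y)=0$ and $H_j=\min\{h-y_j,y_j\}$. We have $(h-y_j)H_j\ge(h-y_j)^2/N$. This is clear if $H_j=h-y_j$, and otherwise it follows from $H_j\ge2$ and $0<h-y_j\le N$. Hence $\ip{x-x^*}P\le-\rho^2/N$. With Lemma \ref{lem:Q},
\[
\ip{\nabla W}P\le-\frac\rho N\le-\frac{4W}{5N}.
\]

\emph{The drift of $P$ when $\min_jy_j<2$ and $\norm x\le3N$.} By \eqref{eq:sign}, the field $(H,-x_\perp/N)$ has nonpositive inner product with $\nabla\rho$. The remaining part of $P$ has norm $\norm{\Lambda(y)}/N\le1/h\le\theta/2000$. With Lemma \ref{lem:Q},
\[
\ip{\nabla W}P\le-\frac\theta{305}+\frac54\cdot\frac\theta{2000}\le-\frac\theta{400}\le-\frac{\theta W}{2000N}.
\]

\emph{The drift of $-x$ when $\norm x\ge2N$.} Here
\[
2\ip{x-x^*}x=\rho^2+\norm x^2-N^2\ge\rho^2+\tfrac34\norm x^2\ge\sqrt3\,\rho\norm x,
\]
and $W\le\frac54\cdot\frac32\norm x$. Therefore $\ip{\nabla W}{-x}\le-(\frac{\sqrt3}2-\frac14)\norm x\le-W/4$.

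The field $f$ equals $P$ for $\norm x\le2N$, equals $-x$ for $\norm x\ge3N$, and is a convex combination of the two in between. The drift bounds follow.
\end{proof}

\subsubsection{The oracle}
Fix $q\in(0,1]$. At a query $x$, let $J$ be the largest $j$ with $|y_j|>1$, or $J=0$ if there is none. The oracle draws a fresh Bernoulli variable $\zeta$ with mean $q$ and returns $\chi(x)\widehat P-(1-\chi(x))x$. The vector $\widehat P$ agrees with $-x/N$ except in the entries
\begin{align}\label{eq:oracle}
\widehat P(j,\iota_j)=H_j(y)-\frac{\Lambda(y_j)}N\quad(j\le J),\qquad
\widehat P(J+1,\iota_{J+1})=\frac\zeta q\,s_{J+1}-\frac{y_{J+1}}N\quad(\text{if }J<N).
\end{align}

\begin{lemma}\label{lem:oracle}
The response has mean $f(x)$, and its expected squared distance from $f(x)$ is at most $(1-q)/q$. If $k\le N/(8q)$ and $L=36N^2(k+1)$, then for every algorithm with $k$ queries there is $\iota$ such that $\mathbb P(\rho(x_k)\ge N/2)\ge1/2$.
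\end{lemma}
\begin{proof}
For $j>J$ we have $|y_j|\le1$, so $\Lambda(y_j)=y_j$ and $H_j=s_j$. For $j>J+1$ we also have $s_j=0$. Thus $\widehat P-P(x)$ has at most one nonzero entry, equal to $s_{J+1}(\zeta/q-1)$. This proves the first claim.

Draw $\iota$ uniformly, independently of the algorithm's randomness and of the coins $\zeta_0,\dots,\zeta_{k-1}$. Put $S_t=\min\{N,\sum_{i<t}\zeta_i\}$. Consider an auxiliary run with the same randomness and coins. In this run, query $t$ is answered as above, but with $J$ in \eqref{eq:oracle} replaced by the largest $j\le S_t$ such that $|y_j|>1$, or by $0$ if there is none. Denote its queries and output by $\tilde x_0,\dots,\tilde x_k$.

When $\zeta_t=0$, the second entry in \eqref{eq:oracle} agrees with the default vector $-x/N$. Hence the auxiliary response at time $t$ is determined by the query, the coins and $\iota_1,\dots,\iota_{S_{t+1}}$. By induction, $\tilde x_t$ is determined by the algorithm's randomness, the coins and $\iota_1,\dots,\iota_{S_t}$. Conditionally on these, the indices $\iota_j$ with $j>S_t$ are uniform.

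Call time $t$ \emph{bad} if $\norm{\tilde x_t}\le3N$ and $|\tilde x_t(j,\iota_j)|>1$ for some $j>S_t$. A vector of norm at most $3N$ has at most $9N^2$ entries exceeding $1$ in absolute value. So each time is bad with probability at most $9N^2/L$, and some time in $\{0,\dots,k\}$ is bad with probability at most $1/4$. By Markov's inequality, $\mathbb P(S_k>N/2)\le2kq/N\le1/4$.

With probability at least $1/2$, therefore, no time is bad and $S_k\le N/2$. At a time that is not bad, either $\chi=0$ or the two definitions of $J$ agree. On this event the true and auxiliary runs coincide, by induction on $t$. If $\norm{x_k}>3N$, then $\rho(x_k)\ge2N$. Otherwise, at least $N/2$ hidden coordinates of $x_k$ lie in $[-1,1]$, and
\[
\rho(x_k)^2\ge\frac N2(h-1)^2\ge\frac{N^2}4 .
\]
The probability bound holds on average over $\iota$, hence for some $\iota$.
\end{proof}

\subsection{Proof of the main results}
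\subsubsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:upper}}
\begin{prop}[One-iterate bound]\label{prop:one}
Let $0<\delta\le\bar\delta$, $\mu=\mu(\delta)$ and $\alpha_k\le\nu\delta^{2d-1}$. Then $b=\alpha_k\eta\delta^{d-1}\le1$ and
\[
\E[M_\mu(x_{k+1})\mid\cF_k]\le(1-b/8)M_\mu(x_k)+2b\delta .
\]
\end{prop}
\begin{proof}
We have $b\le\nu\eta\bar\delta\le\eta^3/(16C^3\Gamma^2)\le1$. Also $\alpha_k/\mu\le\eta\delta^d/\sigma^2$, so $\alpha_k^2/\mu\le b\delta/\sigma^2$. Write $M=M_\mu(x_k)$. Assumptions \ref{as:noise} and \ref{as:lip} and Lemma \ref{lem:env}(a) give
\[
\E[\norm{F(x_k)+w_k}^2\mid\cF_k]\le\sigma^2+(C^2+2B)\rho(x_k)^2\le\sigma^2+2(C^2+2B)M .
\]
Apply Lemma \ref{lem:env}(b) and (c) at $x_k$, with the lexicographically smallest minimizer so that $g$ is $\cF_k$-measurable. This yields
\[
\E[M_\mu(x_{k+1})\mid\cF_k]\le M-\frac b4M+b\delta+\frac{b\delta}{2\sigma^2}\big(\sigma^2+2(C^2+2B)M\big).
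\]
The claim follows from $\delta(C^2+2B)\le\sigma^2/8$.
\end{proof}

For $\xi=0$, iterating Proposition \ref{prop:one} gives $\E M_\mu(x_k)\le(1-b/8)^kM_\mu(x_0)+16\delta$. Lemma \ref{lem:env}(a) then gives the stated bound.

For $\xi>0$, set
\[
\delta_k=\frac D{(k+K)^\beta},\qquad b_k=\alpha_k\eta\delta_k^{d-1},\qquad t_k=\Big(\frac{\delta_{k+1}}{\delta_k}\Big)^d,\qquad z_k=\frac{\E M_{\mu(\delta_k)}(x_k)}{\delta_k}.
\]
The hypotheses give $\delta_k\le\bar\delta$, $\alpha_k\le\nu\delta_k^{2d-1}$ and $b_k\ge16/(k+K)$. They also give $d\beta\le(3d-2)\beta\le1$. Hence
\[
t_k\ge\frac{k+K}{k+K+1}\ge1-\frac{b_k}{16},\qquad t_k^2\ge1-\frac{b_k}8 .
\]
By Lemma \ref{lem:env}(a), passing from $\mu(\delta_k)$ to $\mu(\delta_{k+1})$ multiplies the envelope by at most $(\delta_k/\delta_{k+1})^{d-1}$. Proposition \ref{prop:one} therefore gives
\[
z_{k+1}\le\frac{(1-b_k/8)z_k+2b_k}{t_k}=\frac{(1-b_k/8)(z_k-32)+32(1-b_k/16)}{t_k}\le t_k(z_k-32)_++32 .
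\]
Thus $z_k\le32+(\delta_k/\delta_0)^dz_0$. The theorem follows from $\E\rho(x_k)^2\le2\delta_kz_k$ and $\delta_0z_0\le\kappa\rho(x_0)^2$.

The parameters of Corollary \ref{cor:upper} satisfy \eqref{eq:cond} with equality throughout. For the stated values of $k$, each of the two terms in the bound is at most $\varepsilon/2$. \qed

\subsubsection{Proof of Theorem \ref{thm:lower}}
Choose $\theta\in(0,1/4]$ with $(1+\theta)^{a+1}\le\min\{C_2/C_1,\ G/(aC_1)\}$. Put
\[
\tau_1=\frac{a\theta}{36000\,C_1^{c-1}225^{d-1}},\qquad
\tau=\min\Big\{\frac{\tau_1}{1+(2000/\theta)^2},\ \frac{\tau_1^3}2\Big\},\qquad
N_*=\frac{\tau_1C}{\gamma\varepsilon^{d-1}},\qquad N=\lfloor N_*\rfloor .
\]
Since $\gamma\varepsilon^{d-1}\le\tau C$, we have $N\ge(2000/\theta)^2$ and $N\ge N_*/2$. Take $L=36N^2(k+1)$, so that $n=36N^3(k+1)$. With $\ell=3\sqrt\varepsilon/N$, define for each $\iota$
\[
F(x)=\frac{C\ell}{18}f(x/\ell),\qquad V(x)=C_1\big(\ell W(x/\ell)\big)^a,\qquad q=\min\Big\{1,\frac{(C\ell/18)^2}A\Big\},
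\]
and rescale the oracle in the same way as $f$. From now on, $x^*$ and $\rho$ refer to the rescaled system. Its equilibrium has norm $\ell N=3\sqrt\varepsilon$.

\emph{The assumptions.} By Lemma \ref{lem:oracle}, the noise is centered and its second moment is at most $(C\ell/18)^2(1-q)/q\le A$. By Lemma \ref{lem:W}, $F$ is $C$-Lipschitz and vanishes at $x^*$. The same lemma gives $C_1\rho^a\le V\le C_2\rho^a$ and, a.e.,
\[
\norm{\nabla V}\le aC_1(1+\theta)\max\{1,(1+\theta)^{a-1}\}\rho^{a-1}\le G\rho^{a-1}.
\]
For the drift, we have a.e.
\[
\ip{\nabla V(x)}{F(x)}=\frac{aC}{18}\,V(x)\,\frac{\ip{\nabla W(x/\ell)}{f(x/\ell)}}{W(x/\ell)} .
\]
If $\norm x>3\ell N$, this is at most $-\frac{aC}{72}V\le-\gamma V$. If $\norm x\le3\ell N$, then $V\le C_1(5\ell N)^a$, so $V^{c-1}\le C_1^{c-1}(225\varepsilon)^{d-1}$. Since $N\le N_*$, the drift is then at most
\[
-\frac{a\theta C}{36000N}V\le-\gamma C_1^{c-1}(225\varepsilon)^{d-1}V\le-\gamma V^c .
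\]
Thus $\ip{\nabla V}F\le-\min\{\gamma V^c,\frac{aC}{72}V\}$ a.e. The gradient and drift bounds extend to all generalized gradients, so Assumptions \ref{as:noise}--\ref{as:drift} hold.

\emph{The number of queries.} We have $1/q\ge36AN^2/(C^2\varepsilon)$. Hence
\[
\frac N{8q}\ge\frac{9AN^3}{2C^2\varepsilon}\ge\frac{9\tau_1^3}{16}\cdot\frac{AC}{\gamma^3\varepsilon^{3d-2}}\ge k .
\]
By Lemma \ref{lem:oracle}, for some $\iota$ the error is at least $\ell N/2=\frac32\sqrt\varepsilon$ with probability at least $1/2$. The mean square error is then at least $9\varepsilon/8$. \qed

\subsubsection{Proof of Theorem \ref{thm:plane}}
The function $\psi$ is $(1+p)$-Lipschitz and $U=|u|+2|y|$ is a norm, so Assumptions \ref{as:noise}--\ref{as:growth} hold. Either $|u|\ge U/2$ or $|y|\ge U/4$. Hence, off the axes,
\[
\ip{\nabla U}F\le-|y|-\psi(|u|)\le-\psi(U/4)\le-4^{-1-p}\,U\min\{U,1\}^p .
\]
Since $U^p=V^{c-1}$, Assumption \ref{as:drift} holds with $\gamma=a4^{-1-p}$. Write $x_i=(u_i,y_i)$. The map $u\mapsto u-\alpha_i\psi(u)$ is nondecreasing and sends $[0,1]$ onto $[0,1-\alpha_i]$. Also $y_{i+1}=(1-\alpha_i)y_i+\alpha_i\zeta_i$. So the iterates stay in $[0,1]\times[-1,1]$.

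\emph{The first coordinate.} Fix $k\ge1$. Put $r=k^{-1/(3p+2)}$ and $T=r^{-p}\ge1$, so that $r^2=k^{-1/(3d-2)}$. Let $\bar u_i=\min\{u_i,r\}$. By the monotonicity above and $\psi(\bar u_i)\le\bar u_i/T$,
\[
\bar u_{i+1}\ge(1-\alpha_i/T)\min\{r,\ \bar u_i+\alpha_i|y_i|\}.
\]
Iterate this inequality and use $1-t\ge4^{-t}$ on $[0,1/2]$. Whenever $\sum_{i=m}^{k-1}\alpha_i\le2T$, we obtain
\begin{align}\label{eq:window}
u_k\ge\frac1{16}\min\{r,\ \bar u_m+Y\},\qquad Y=\sum_{i=m}^{k-1}\alpha_i|y_i| .
\end{align}
If $\sum_{i<k}\alpha_i\le T$, take $m=0$. Then $u_k\ge r/16$ and we are done. Otherwise, choose $m$ with $T\le\sum_{i=m}^{k-1}\alpha_i\le2T$.

\emph{The second coordinate.} Let $e_i=\E y_i^2$. Then $e_0=1$ and $e_{i+1}=(1-\alpha_i)^2e_i+\alpha_i^2>0$. By Cauchy--Schwarz, $e_{i+1}(1/e_i+4)\ge(1+\alpha_i)^2$. Since $(1+t)^{-2}\le1-t$ on $[0,1/2]$,
\[
\frac1{e_{i+1}}\le\frac{1-\alpha_i}{e_i}+4,\qquad\text{and so}\qquad\sum_{i<k}\frac{\alpha_i}{e_i}\le1+4k\le5k .
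\]
Put $\Sigma=\sum_{i=m}^{k-1}\alpha_i\sqrt{e_i}$. H\"older's inequality gives $T\le\Sigma^{2/3}(5k)^{1/3}$, that is, $\Sigma\ge r/\sqrt5$.

Each $y_i$ is a constant plus a linear combination of independent uniform signs, so $\E y_i^4\le3e_i^2$. By H\"older's inequality, $\E|y_i|\ge\sqrt{e_i/3}$. Thus $\E Y\ge\Sigma/\sqrt3\ge r/4$, while $\E Y^2\le\Sigma^2$ by Minkowski's inequality. The Paley--Zygmund inequality gives
\[
\mathbb P(Y\ge r/8)\ge\frac{(\E Y)^2}{4\E Y^2}\ge\frac1{12}.
\]
By \eqref{eq:window}, $\E u_k^2\ge\frac1{12}(r/128)^2\ge10^{-6}r^2$. \qed

\subsubsection{Proof of Proposition \ref{prop:smooth}}
Let $r=2\sqrt\varepsilon$ and $\lambda=\gamma(4r)^{2c-2}\le\gamma$. For $x^*\in\{-r,r\}$, take
\[
F(x)=-\lambda(x-x^*)-\gamma\sign(x)(|x|-r)_+
\]
with i.i.d.\ centered Gaussian noise of variance $A$. The field is $2\gamma$-Lipschitz, and $V'F=-2\lambda\rho^2-2\gamma\rho(|x|-r)_+$. If $|x|\le3r$, then $\rho\le4r$ and $V'F\le-\gamma V^c$. If $|x|\ge3r$, then $|x|-r\ge\rho/2$ and $V'F\le-\gamma V$.

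The two fields differ by the constant $2\lambda r$. The Kullback--Leibler divergence between the two transcripts is therefore $2k\lambda^2r^2/A\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. On one of the two systems, $|x_k-x^*|\ge r$ thus has probability at least $3/8$, and the mean square error is at least $3\varepsilon/2$. \qed

\subsection{Remark on the projection step}\label{app:proj}
The routine of \cite{NM} fixes $r>8\sqrt\kappa\norm{x^*}$ and replaces any update $x$ with $\norm x>r$ by a point $x'$ with $\norm{x'}\le r/(8\sqrt\kappa)$. By Lemma \ref{lem:env}(a),
\[
M_\mu(x')\le\kappa\rho(x')^2\le\frac{r^2}{16}\le\frac12\Big(\frac{7r}8\Big)^2\le M_\mu(x).
\]
So Proposition \ref{prop:one} and Theorem \ref{thm:upper} hold unchanged for this recursion. Their proofs evaluate $F$ only at $x^*$, at $x_k$, and at a point $u$ with $\rho(u)^2\le M_\mu(x_k)\le\kappa\rho(x_k)^2$. If $\norm{x_0}\le r$, Assumptions \ref{as:lip} and \ref{as:drift} are therefore needed only on the ball of radius $2\sqrt\kappa\,r$ around $x^*$.

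\end{document}
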